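# The maximal order of constant-coefficient Jacobian-free methods with a single inverse and parallel evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step Traub–Steffensen-type methods are considered which invert a single divided difference and otherwise use only linear combinations with constant coefficients. When the function values are computed in $R$ parallel rounds, the maximal order on smooth scalar equations is shown to be exactly $2^{R-1}+1$. A recent fifth-order scheme of Sharma, Singh and Kumar is the optimal case $R=3$. On general systems of $m\ge2$ equations, the maximal order is again $2^{R-1}+1$ if the coefficients may be matrices, but only $R+1$ if they are numbers. For scalar equations and each $\delta>0$, order $p$ is reached in $\log_2p+O(1/\delta)$ rounds with $O(p^{1+\delta})$ evaluations, and the exponent one cannot be lowered. For complex analytic equations under Smale's condition with $\alpha<3-2\sqrt2$, and with the exact derivative at the starting point, the least worst-case relative error is $(4\alpha+o(1))^{2^{R-1}}$.

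**Keywords:** nonlinear equations, derivative-free methods, single inverse, parallel evaluation, maximal order.

## 1 Introduction

A zero $t^*$ of a nonlinear map $G=(g_1,\dots,g_m)^T$ is usually computed by iteration. When derivatives are unavailable, Newton's method can be replaced by the Traub–Steffensen step [11], whose symmetric form is

$$t^+=t-A^{-1}G(t),\qquad A=[u,v;G],\quad u=t+\beta G(t),\quad v=t-\beta G(t).\tag{1.1}$$

Here $[u,v;G]$ is either the mean-value operator $\int_0^1G'(v+\theta(u-v))\,d\theta$ or the componentwise matrix

$$[u,v;G]_{ij}=\frac{g_i(u_1,\dots,u_j,v_{j+1},\dots,v_m)-g_i(u_1,\dots,u_{j-1},v_j,\dots,v_m)}{u_j-v_j}.$$

The quotient is read as a partial derivative when $u_j=v_j$. Both operators satisfy $A(u-v)=G(u)-G(v)$. They coincide for $m=1$, and they equal $G'(t)$ for $\beta=0$.

Since forming and factorizing $A$ is expensive, many methods use the same inverse several times. The frozen iteration, which goes back to Traub [11] and Shamanskii [8], is

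$$w_0=t,\qquad w_{k+1}=w_k-A^{-1}G(w_k).\tag{1.2}$$

It has order $R+1$ after $R$ steps. With $A=G'(t)$, Arroyo, Cordero and Torregrosa [1] proposed

$$y=t-A^{-1}G(t),\quad z=y-5A^{-1}G(y),\quad t^+=z-\tfrac15A^{-1}\big(G(z)-16G(y)\big),$$

which has order five on scalar equations. Sharma, Singh and Kumar [9] obtained the same scalar order without derivatives by the scheme

$$\begin{aligned}w&=t-A^{-1}G(t),\qquad y=w-A^{-1}G(w),\qquad z=w+A^{-1}G(w),\\ t^+&=w-A^{-1}\big(-3G(w)+3G(y)+2G(z)\big).\end{aligned}\tag{1.3}$$

The values $G(y)$ and $G(z)$ can be computed simultaneously. Thus (1.3) takes three rounds and gains one order over (1.2). This suggests asking how far the same design can be carried.

**Definition.** Fix $\beta\in\mathbb R$. The first round of an *$R$-round scheme* forms $A$ as in (1.1), together with the values of $G$ at $t,u,v$. Each later round evaluates $G$ at finitely many points

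$$t-\sum_jC_jA^{-1}G(w_j),\tag{1.4}$$

where the $w_j$ belong to earlier rounds. The output $t^+$ has the form (1.4), with all evaluated points allowed. The coefficients $C_j$ are independent of $G$ and $t$. They are either real numbers or real $m\times m$ matrices. The number of evaluations after the first round is denoted by $s$. The scheme has *order at least $p$* if $\|t^+-t^*\|=O(\|t-t^*\|^p)$ as $t\to t^*$, for every $C^\infty$ map $G$ with $G(t^*)=0$ and $G'(t^*)$ invertible.

The schemes of this type known to us have order at most $R+2$. We show that the maximal order is $2^{R-1}+1$, both for scalar equations and, with matrix coefficients, for all systems. Repeating (1.1) $R$ times gives order $2^R$ with $R$ inverses. Hence one extra round can replace all the inverses but the first.

With numerical coefficients, the maximal order on general systems drops to $R+1$. In particular, the fifth-order estimate for systems in [9, Theorem 2] does not hold. This loss differs from the one found by Grau-Sánchez, Noguera and Amat [6], since it persists for the mean-value operator.

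The main idea is that a second difference of $G$ multiplies two computed quantities, at the price of an extra factor $G''$. The Lagrange series of the zero contains enough such factors to pay for a balanced tree of products.

Several ingredients are classical. Degree growth was used to bound parallel time by Kung [7], and the balancing of expressions was studied by Brent [3]. An approximate inverse is refined along the iteration in Ulm's method [12]. Tree expansions, and the gap between scalar equations and systems, are familiar from Runge–Kutta theory [4]. When arbitrary operations are allowed, Colbrook [5, Corollary 1.3] bounds the order of $R$ groups of $\ell$ scalar evaluations by $\ell(\ell+1)^{R-1}$. Our bound concerns the narrower class (1.4) and is independent of $\ell$.

The optimal schemes are constructed and analyzed in Section 2. Their cost is studied in Section 3. Section 4 contains examples, and Section 5 concludes the paper.

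## 2 Development of method

Put $\varepsilon=\|t-t^*\|$ and

$$b=-A^{-1}G(t),\quad \eta=\beta G(t),\quad h^*=t^*-t,\quad N(h)=h-A^{-1}\big(G(t+h)-G(t)\big).$$

Then

$$-A^{-1}G(t+h)=b+N(h)-h,\qquad h^*=b+N(h^*).\tag{2.1}$$

The quantities $b,\eta,h^*,N'(0)$ are $O(\varepsilon)$, and $N(0)=0$. Every derivative of $N$ is bounded near $0$, uniformly in $t$.

We use the following terms.

- *Fixed* means independent of $G$ and $t$.
- A quantity is *available* if it is a fixed linear combination of the vectors $A^{-1}G(w_j)$ already formed. Such quantities are $O(\varepsilon)$.
- To *compute $X$ to accuracy $\Pi$* is to make some $X+O(\varepsilon^\Pi)$ available. Errors of this size remain $O(\varepsilon^\Pi)$ after multiplication by bounded quantities.

Both $b$ and $\eta=\frac12A^{-1}(G(u)-G(v))$ are available after the first round. By (2.1), if $h$ is available, one further evaluation makes $N(h)$ available.

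We begin with a scalar equation $g(t)=0$. The definition of $A$ gives

$$\int_{-1}^1N'(\theta\eta)\,d\theta=0.\tag{2.2}$$

A *carrier* is a fixed linear combination $Y=\sum_i\omega_iN''(z_i)$ whose *nodes* $z_i$ are available. A carrier is bounded, but it need not be available.

**Lemma 1.** *Let $z_0,z,X,X'$ be available, with $X,X'=O(\varepsilon^W)$ and $W\ge1$.*

*(a) One round of $\lceil\Pi/W\rceil$ evaluations computes all the quantities $N^{(j)}(z_0)X^j$ to accuracy $\Pi$.*

*(b) If $Y$ is a carrier with $n$ nodes, one round of $2n\lceil\Pi/W\rceil$ evaluations computes $YXX'$ to accuracy $\Pi$.*

*(c) Let $f$ be one of*

$$N'(z_0+z)-N'(z_0),\qquad \frac{N(z_0+z)-N(z_0)}z-N'(z_0),\qquad N'(0),$$

*where $z_0=0$ and $z=\eta$ in the last case. For each $n\ge1$ there is a carrier $Y_n$ with nodes $z_0+\sigma z$, $\sigma=0,\dots,n-2$, such that $f=zY_n+O(z^n)$. Here $Y_1=0$.*

*Proof.* Put $k=\lceil\Pi/W\rceil$. Taylor's formula gives

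$$N(z_0+\sigma X)=\sum_{j<k}\frac{\sigma^j}{j!}N^{(j)}(z_0)X^j+O(\varepsilon^\Pi),\qquad\sigma=0,\dots,k-1.$$

Inverting the Vandermonde matrix proves (a), since the terms with $j\ge k$ are $O(\varepsilon^\Pi)$. Part (b) follows from $4XX'=(X+X')^2-(X-X')^2$.

In (c), each quantity has the form

$$f=z\int_{-1}^1\kappa(\theta)N''(z_0+\theta z)\,d\theta.\tag{2.3}$$

The first two kernels are $1$ and $1-\theta$ on $[0,1]$, and zero elsewhere. By (2.2), the third is $-\frac12\operatorname{sgn}(\theta)(1-|\theta|)$. Take for $Y_n$ the interpolatory quadrature of this integral at $\theta=0,\dots,n-2$. ∎

**Lemma 2.** *Let $h=h^*+O(\varepsilon^K)$ with $K\ge1$, and let $T\ge1$ be an integer. Put*

$$x=N'(h),\quad M=\frac1{1-x},\quad r=b+N(h)-h,\quad \phi(z)=\frac{N(h+z)-N(h)}z-x.$$

*Then $r=O(\varepsilon^K)$ and*

$$h^*-h=r\Phi+O(\varepsilon^{(T+1)K}),\qquad \frac1{1-N'(h^*)}=\Psi+O(\varepsilon^{TK}),$$

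*where each of $\Phi,\Psi$ is $M$ plus a fixed linear combination of the products $M^j\phi(\sigma r)^d$ with $1\le j<2T$, $1\le d<T$ and $0\le\sigma<T$.*

*Proof.* The map $z\mapsto z(1-x-\phi(z))$ sends $h^*-h$ to $r$. Near $0$ it has an inverse with uniformly bounded derivatives, and the derivative of this inverse at $r$ is $1/(1-N'(h^*))$. By Lagrange's formula, the $l$-th Taylor coefficient of the inverse is

$$\frac1l[z^{l-1}](1-x-\phi(z))^{-l}=\frac1l\sum_{d<l}\binom{l+d-1}dM^{l+d}\,[z^{l-1}]\phi(z)^d.$$

Apply Taylor's formula to the inverse and to its derivative, keeping the indices $l\le T$. For $d=0$, only $l=1$ contributes. For $d\ge1$, Vandermonde inversion expresses $r^{l-1}[z^{l-1}]\phi^d$ as a fixed combination of the values $\phi(\sigma r)^d$, up to $O(r^T)$. ∎

The next lemma removes $\beta$ from the proofs of the upper bounds on the order.

**Lemma 3.** *Let a scalar scheme have order at least $p$. Run it formally, by (2.1), with $\eta=0$ and $N(h)=\sum_{j=2}^Dc_jh^j$. Then its error, a power series in $b$ with coefficients polynomial in the $c_j$, has no term of degree less than $p$.*

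*Proof.* For a polynomial $g$ of degree at most $D$, we have $N(h)=\sum_{j=1}^Dc_jh^j$ and $\eta=\lambda b$ with $\lambda=-\beta A$. Equation (2.2) determines $c_1$ as a polynomial in $\eta,c_2,\dots,c_D$. The error is therefore a convergent series $\sum_jd_j(c_2,\dots,c_D,\lambda)b^j$ with fixed polynomials $d_j$.

As $t\to t^*$, the number $|b|$ is comparable to $\varepsilon$, while

$$c_j\to-\frac{g^{(j)}(t^*)}{j!\,g'(t^*)}\quad(j\ge2),\qquad \lambda\to-\beta g'(t^*).$$

If $\beta\ne0$, these limits fill a dense set as $g$ varies. The first polynomial $d_j$ that is not identically zero then gives exact order $j$ for some $g$, so $j\ge p$. If $\beta=0$, the same argument applies with $\lambda=0$. ∎

**Theorem 1.** *For every $\beta$ and $R\ge1$, the maximal order of $R$-round schemes on scalar equations is $2^{R-1}+1$. It is attained with $s=O(2^{6R})$.*

*Proof.* Put $n=2^{R-1}$. For the upper bound, take $N(h)=h^2$ in Lemma 3. After the first round only multiples of $b$ are available, and each further round at most doubles the degree in $b$. The output thus has degree at most $n$. Every coefficient of $h^*=b+b^2+2b^3+5b^4+\cdots$ is positive, so the order is at most $n+1$.

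For the construction, apply Lemma 2 with $h=0$, $K=1$ and $T=n$. Then $r=b$ and $x=N'(0)$. Expanding $M$ in powers of $x$ shows that, up to $O(\varepsilon^{n+1})$, $h^*$ is a fixed combination of the products

$$b\,x^i\phi(\sigma b)^d,\qquad i+d<n,\quad 0\le\sigma<n.$$

By Lemma 1(c), up to $O(\varepsilon^n)$, $x$ is $\eta$ times a carrier and $\phi(\sigma b)$ is $b$ times a carrier. These carriers have fewer than $n$ nodes, all available after the first round.

Each product therefore consists of $l=1+i+d\le n$ available factors and exactly $l-1$ carriers. In every round, pair off the current factors. Replace each pair $X,X'$ by $YXX'$, using Lemma 1(b) and a carrier $Y$ that has not yet been spent. After $R-1$ rounds one factor remains, and all the carriers have been used.

This computes $h^*$ to accuracy $n+1$. There are at most $n^3$ products, each needing fewer than $n$ pairings of cost $O(n^2)$. ∎

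### 2.1 Semilocal convergence

The doubling also occurs from a fixed starting point. In this subsection $\beta=0$, $A=g'(t)$, and $g$ is complex, so that $N(h)=\sum_{j\ge2}c_jh^j$.

Following Smale [10], let $\mathcal S_\alpha$ consist of the pairs $(g,t)$ with $b\neq0$ for which, for some $\gamma>0$, the function $g$ is holomorphic in $|z-t|<1/\gamma$ and

$$|c_j|\le\gamma^{j-1}\quad(j\ge2),\qquad \gamma|b|\le\alpha.$$

Let $0<\alpha<\alpha_0=3-2\sqrt2$, where $\alpha_0$ is the threshold of Wang and Han [13].

Iterating $h=b+N(h)$ expresses $h^*$ as a sum over plane rooted trees whose internal vertices have at least two children. A tree with $l$ leaves and arities $k_1,\dots,k_d$ contributes $c_{k_1}\cdots c_{k_d}b^l$, which has modulus at most $|b|\alpha^{l-1}$.

When all $c_j=1$, the sum is $\frac14\big(1+b-\sqrt{1-6b+b^2}\big)$, whose value at $b=\alpha_0$ is less than $1$. Hence there are at most $\alpha_0^{-l}$ trees with $l$ leaves. On $\mathcal S_\alpha$ the series converges absolutely and defines a zero $t^*=t+h^*$ in the disc. Put

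$$\mathcal E_R(\alpha)=\inf\ \sup_{\mathcal S_\alpha}\frac{|t^+-t^*|}{|b|},$$

where the infimum is over the $R$-round schemes whose evaluation points remain in the disc.

**Theorem 2.** *For $0<\alpha<3-2\sqrt2$,*

$$\lim_{R\to\infty}\mathcal E_R(\alpha)^{1/2^{R-1}}=4\alpha.$$

*Proof.* Put $n=2^{R-1}$. For $N(h)=ch^2$ with $|cb|\le\alpha$, the ratio $(t^+-t)/b$ is a polynomial in $cb$ of degree less than $n$. The coefficient of $(cb)^n$ in $h^*/b$ is the Catalan number. Cauchy's estimate gives

$$\mathcal E_R(\alpha)\ge\frac1{n+1}\binom{2n}n\alpha^n,$$

which proves the lower bound.

For the upper bound, use

$$c_kX_1\cdots X_k=\lim_{\delta\to0}\frac1{k!\,\delta^k}\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}N\Big(\delta\sum_{i\in S}X_i\Big).$$

After division by $b$, the convergence is uniform on $\mathcal S_\alpha$ when the ratios $X_i/b$ are bounded. Call a tree *good* if some tree of height at most $R-1$ has the same list of arities. Any finite sum of contributions of good trees can then be approximated arbitrarily well in $R$ rounds.

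Choose $C\ge1$ with $(\alpha/\alpha_0)^C\le4\alpha$, and then $j_0$ with $3^{j_0}>C2^{j_0}$. Let $R>j_0$, and consider a tree with $l\le Cn$ leaves that is not good. Rebuild it by assigning its arities in decreasing order, always to a leaf of least depth. The new tree has height at least $R$. Thus all its vertices of depth less than $R-1$ are internal, and so is some vertex of depth $R-1$.

Let $n_j$ be the number of its vertices of depth $j$. Then $n_{j+1}\ge2n_j$ for $j<R-1$, and $n_{R-1}<l$. It follows that

$$l>n,\qquad n_j\le C2^j\quad(j\le R-1).$$

The largest arity is $n_1\le2C$. Since $n_{j_0}<3^{j_0}$, some vertex of depth less than $j_0$ is binary. All vertices of larger arity therefore have depth less than $j_0$, and there are at most $C2^{j_0}$ of them. Consequently $\sum(k_i-2)\le q$, where $q=\lceil2C^22^{j_0}\rceil$ depends only on $\alpha$.

Every tree with this property is obtained from a binary tree with $l$ leaves by contracting at most $q$ inner edges. There are at most $4^ll^q$ such trees. Approximating the sum over all good trees with at most $Cn$ leaves gives

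$$\mathcal E_R(\alpha)\le\sum_{l>n}4^ll^q\alpha^{l-1}+\sum_{l>Cn}\alpha_0^{-l}\alpha^{l-1}=O\big(n^q(4\alpha)^n\big).\qquad∎$$

Thus quadratic equations determine the optimal rate on the whole class. The number $4\alpha$ stays below $0.69$ up to the threshold, where the zero may become double.

### 2.2 Generalized method

Now let $m$ be arbitrary, and let $A$ be either of the two divided differences. We use Abhyankar's inversion formula, see [2, Chapter III]. If $H$ is a vector of formal power series over a field of characteristic zero, without constant or linear terms, then the inverse of $z\mapsto z-H(z)$ has the components

$$\sum_\nu\frac1{\nu!}\,\partial^\nu\big(z_i\,H(z)^\nu\det(I-H'(z))\big),\tag{2.4}$$

where $\nu$ runs over all multi-indices.

**Theorem 3.** *For every $m$, $\beta$ and $R\ge1$, the maximal order of $R$-round schemes with matrix coefficients is $2^{R-1}+1$. For fixed $m$, it is attained with $s=2^{O(R)}$.*

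*Proof.* Take $G(x)=(g(x_1),x_2,\dots,x_m)$ and $t=(t_1,0,\dots,0)$. By induction, every coordinate of every available vector is a fixed combination of values of $g$ divided by $A_{11}$. The first coordinates therefore form a scalar scheme, and Theorem 1 gives the upper bound.

For the construction, put $n=2^{R-1}$. The $j$-th column of $A$ is $\int_0^1\partial_jG(t+D_j(\theta)\eta)\,d\theta$, where $D_j(\theta)$ is $(2\theta-1)I$ or $\operatorname{diag}(1,\dots,1,2\theta-1,-1,\dots,-1)$, according to the operator used. Hence

$$\int_0^1\partial_jN(D_j(\theta)\eta)\,d\theta=0.$$

Expanding this identity expresses $N'(0)$ through $\eta$ and the higher derivatives of $N$ at $0$. For $h=O(\varepsilon)$ we obtain

$$N(h)=\hat N(h,\eta)+O(\varepsilon^{n+1}),$$

where $\hat N$ is a polynomial map without constant or linear terms. Each of its coefficients of degree $k$ is a fixed combination of $k$-th partial derivatives of components of $N$ at $0$.

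Apply (2.4) in $2m$ variables with $H=(\hat N,0)$. Up to $O(\varepsilon^{n+1})$, the vector $(h^*,\eta)$ is the value at $(b,\eta)$ of the inverse series truncated at degree $n$.

Let $P$ be a product of $d$ factors chosen among the components of $H$ and their first partial derivatives, at most $2m$ of them being derivatives. A Taylor coefficient of $P$ is a fixed combination of products of $d$ partial derivatives of $N$ at $0$. Their orders $k_i\ge2$ give the same value of $l=1+\sum(k_i-1)$ in all these products. If $l\le n$, call this coefficient times any $l$ coordinates of $(b,\eta)$ a *block of rank $d$*.

Blocks of rank zero are coordinates of $(b,\eta)$. Every block has rank less than $n$, and the number of blocks is polynomial in $n$. By (2.4), each coordinate of $h^*$ is a fixed combination of blocks, up to $O(\varepsilon^{n+1})$.

For $d\ge1$, split $P$ into one factor and two products of at most $\lfloor d/2\rfloor$ factors each. This writes a block of rank $d$ as a fixed combination of polynomially many terms

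$$\partial_{j_1}\cdots\partial_{j_k}N_i(0)\,X_1X_2\cdots X_k,\qquad 2\le k\le n.\tag{2.5}$$

Here $X_1,X_2$ are blocks of rank at most $\lfloor d/2\rfloor$, and the other $X_\mu$ are coordinates of $(b,\eta)$. The number of coordinates is correct because $l=l_1+l_2+k-2$.

Matrix coefficients can move a coordinate of an available vector to any position. Once the $X_\mu$ have been computed, the vectors $X_\mu e_{j_\mu}$ are therefore available, where $e_j$ denotes a unit vector. List the distinct pairs $(X_\mu,j_\mu)$. There are at most $2m^2+2$ of them.

Up to a fixed factor, (2.5) is a coefficient of the Taylor polynomial of $N_i\big(\sum\sigma_\mu X_\mu e_{j_\mu}\big)$ in the variables $\sigma_\mu$, where the sum is over this list. Interpolation at $\sigma_\mu\in\{0,\dots,n\}$ computes it to accuracy $n+1$ in one round of at most $(n+1)^{2m^2+2}$ evaluations.

By induction, all blocks of rank less than $2^j$ are computed after $j+1$ rounds. Taking $j=R-1$ completes the proof. ∎

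**Theorem 4.** *For $m\ge2$, every $\beta$ and every $R\ge1$, the maximal order of $R$-round schemes with numerical coefficients is $R+1$.*

*Proof.* The order is attained by (1.2), since each step multiplies the error by $O(\varepsilon)$. For the upper bound, take

$$G(x)=(x_1,\ x_2-x_1x_2),\qquad t=(\xi,\xi),\qquad t^*=0,\tag{2.6}$$

and append the equations $x_j=0$ if $m>2$.

First let $\beta=0$, and put $\kappa=\xi/(1-\xi)$. Then

$$N(h)=\Big(0,\frac{h_1h_2}{1-\xi}\Big),\qquad b=(-\xi,-\kappa),\qquad h_2^*=-\frac\kappa{1+\kappa}.$$

The first coordinate of an available vector is a fixed multiple of $\xi$. Hence, after $R$ rounds, its second coordinate is a fixed polynomial in $\kappa$ of degree at most $R$. The error has a nonzero Taylor coefficient in $\xi$ of order at most $R+1$.

For general $\beta$, replacing $G$ by $\sigma G$ amounts to replacing $\beta$ by $\beta\sigma$. The output is a rational function of $(\xi,\beta\sigma)$ that is regular at the origin. The same Taylor coefficient is therefore nonzero for small $\sigma\ne0$. ∎

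**Remark.** Numerical coefficients do suffice when $G(x)=P\big(g_1((Qx)_1),\dots,g_m((Qx)_m)\big)^T$ with invertible matrices $P,Q$, and $A$ is the mean-value operator. In the coordinates $Qh$, the map $N$ acts coordinatewise, and each coordinate satisfies (2.1), (2.2) and the stated bounds. The constructions of Theorem 1 and of Theorem 5 below then apply unchanged. They need no knowledge of $P$ or $Q$, and $s$ is independent of $m$.

## 3 Computational efficiency

For scalar equations, Theorem 1 reaches order $p$ with $O(p^6)$ evaluations. We now show that a bounded number of additional rounds brings the exponent arbitrarily close to its least possible value.

**Theorem 5.** *Let $\beta$ be arbitrary and let $p\ge2$.*

*(a) Every scalar $R$-round scheme of order at least $p$ satisfies $p\le2+(R-1)(s+2)$.*

*(b) For every integer $\varrho\ge1$ there is a scalar scheme of order at least $p$ with*

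$$R\le\log_2p+12\varrho+1,\qquad s=O\big(2^\varrho p^{1+8/\varrho}(\varrho+\log p)^4\big),$$

*where the implied constant is absolute.*

The choice $\varrho=\lceil9/\delta\rceil$ gives $\log_2p+O(1/\delta)$ rounds and $O_\delta(p^{1+\delta})$ evaluations. The choice $\varrho=\lceil\sqrt{\log_2p}\,\rceil$ gives $(1+o(1))\log_2p$ rounds and $p^{1+o(1)}$ evaluations. By (a), any family of schemes with $R=O(\log p)$ needs $s=\Omega(p/\log p)$.

The obstacle in (b) is that Lemma 1(b) is expensive when a carrier with many nodes meets a factor of low order. We arrange the computation so that this does not happen.

Fix an integer $T\ge2$ and an accuracy $\Pi$. We keep a list of carriers $y_1,\dots,y_I$ with integer *levels* $1\le n_i\le\Pi$, where $y_i$ has at most $2Tn_i$ nodes. A *weight* is an expression

$$a=\sum_iy_i\rho_i,\qquad \rho_i\text{ available},\quad \rho_i=O(\varepsilon^{n_i}).$$

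It is stored through its coefficients $\rho_i$. Fixed linear combinations of weights are weights.

**Lemma 4.** *Each of the following operations can be performed, up to an error $O(\varepsilon^\Pi)$, in one round of $O(I^2T^2\Pi)$ evaluations:*

*(i) multiplying two weights, the result being a weight;*

*(ii) multiplying a weight by $N'(z)$ with $z$ available, the result being a weight;*

*(iii) multiplying a weight by an available $X=O(\varepsilon^{\Pi/T})$, where $\Pi\ge T$, the result being available.*

*Proof.* In (i), consider a term $y_iy_j\rho_i\rho'_j$. By symmetry, assume $n_i\le n_j$. Lemma 1(b), with $W=n_i$, computes $y_i\rho_i\rho'_j$ with $O(T\Pi)$ evaluations. The result is $O(\varepsilon^{n_j})$, so it can be added to the coefficient of $y_j$.

In (ii), apply Lemma 1(a) to each $\rho_i$. In (iii), apply Lemma 1(b) with $W=\min(n_i,\Pi/T)$, at a cost of $O(T^2\Pi)$ per term. ∎

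**Lemma 5.** *Let $h$ be available, let $x=N'(h)$, and let $\Pi\ge2$ be a power of two. After $2\log_2\Pi$ carriers are added to the list, $x^3$ can be stored as a weight, up to $O(\varepsilon^\Pi)$, in two rounds with $O(\Pi\log\Pi)$ evaluations.*

*Proof.* Write $x=x_0+x_1$ with $x_0=N'(0)$. Let $(f,z)$ be $(x_0,\eta)$ or $(x_1,h)$. With the carriers of Lemma 1(c), put $f_n=f-zY_n=O(\varepsilon^n)$. Since $f_1=f$, telescoping gives

$$f^2=\sum_{n=1,2,4,\dots,\Pi/2}(Y_{2n}-Y_n)\,z(f_n+f_{2n})+f_\Pi^2.$$

Give the carrier $Y_{2n}-Y_n$ the level $n$. Its coefficient $z(f_n+f_{2n})$ is $O(\varepsilon^n)$. By (2.3), this coefficient is a fixed combination of the quantities $N^{(j)}(0)z^j$, up to $O(\varepsilon^\Pi)$. Lemma 1(a) computes all of these in one round of $\Pi$ evaluations.

Thus $x_0^2$ and $x_1^2$ are stored as weights. Finally,

$$x^3=x_0^2(x_0+3x_1)+x_1^2(x_1+3x_0).$$

Both brackets are combinations of $N'(0)$ and $N'(h)$. One more round of Lemma 1(a), applied to each coefficient, finishes the computation. ∎

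*Proof of Theorem 5.* (a) When $N=0$, the evaluation points after the first round have the form $t+a_ib$ with fixed numbers $a_i$. Let $S$ be the set consisting of these numbers and $1$, so that $|S|\le s+1$. In the polynomial identities of Lemma 3, substitute

$$N(h)=\mu h^2+\theta\psi(h),\qquad\psi(h)=h^2\prod_{a\in S}(h-ab).$$

The coefficients of this $N$ are polynomials in $b,\mu,\theta$. The error therefore still has no term of degree less than $p$ in $b$.

At $\mu=0$ the points remain $t+a_ib$, and $h^*=b$. Differentiating at $\mu=0$ gives

$$\partial_\mu\big[N(h_i)\big]=h_i^2+\theta\psi'(a_ib)\,\partial_\mu h_i,\qquad \partial_\mu h^*=\frac{b^2}{1-\theta\psi'(b)}.$$

By induction on the rounds, the coefficient of $\mu\theta^{R-1}$ in the output is zero. In $h^*$ it is $b^2\psi'(b)^{R-1}$, a nonzero multiple of $b^{2+(R-1)(|S|+1)}$. This proves (a).

(b) Put $\tau=\lceil(\log_2p)/\varrho\rceil$ and $T=2^\tau$, and write $x_*=N'(h^*)$. We perform $\varrho$ stages, with $K=1,T,\dots,T^{\varrho-1}$. A stage begins with an available $h$ and a stored weight $a$ satisfying

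$$h=h^*+O(\varepsilon^K),\qquad a=\frac{x_*^3}{1-x_*}+O(\varepsilon^K).\tag{3.1}$$

Initially $h=a=0$. Each stage works to accuracy $\Pi=TK$ and restores (3.1) with $\Pi$ in place of $K$. We use the notation of Lemma 2.

*Step 1.* Evaluate $r$, and store $x^3$ as a weight by Lemma 5. By Lemma 1(c), each $\phi(\sigma r)$ equals $r$ times a carrier with fewer than $T$ nodes, up to $O(\varepsilon^\Pi)$. Adding these carriers at level one makes each $\phi(\sigma r)$ a weight. This step takes two rounds.

*Step 2.* Put

$$M_0=1+x+x^2+a,\qquad E=1-(1-x)M_0=x^3-(1-x)a.$$

By (3.1), $E=O(\varepsilon^K)$. Therefore

$$M^j=M_0^j\sum_{i<T}\binom{i+j-1}iE^i+O(\varepsilon^\Pi).$$

Substitute this into $\Phi$ and $\Psi$. Up to $O(\varepsilon^\Pi)$, both become fixed combinations of the $O(T^4)$ monomials

$$x^ia^j\phi(\sigma r)^d,\qquad i<7T,\quad j<3T,\quad d,\sigma<T.$$

The coefficients of $1$, $x$ and $x^2$ are all equal to one, as is seen by formally setting $a=\phi=0$.

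Every other monomial is stored as a weight by Lemma 4. The required powers of $x^3$, $a$ and $\phi(\sigma r)$ are formed simultaneously by doubling, in $\tau+2$ rounds. Their products take two rounds, and the remaining factors $x$ take two more. Thus we obtain weights $a_\Phi,a_\Psi$ with

$$\Phi=1+x+x^2+a_\Phi+O(\varepsilon^\Pi),\qquad\Psi=1+x+x^2+a_\Psi+O(\varepsilon^\Pi).$$

*Step 3.* Compute $h'=h+r\Phi$ to accuracy $\Pi$ in two rounds, using Lemmas 1(a) and 4(iii). Lemma 2 gives $h'=h^*+O(\varepsilon^\Pi)$.

Put $x'=N'(h')=x_*+O(\varepsilon^\Pi)$. Since $h'-h=O(\varepsilon^K)$, Lemma 1(c) makes $x'-x$ a weight, up to $O(\varepsilon^\Pi)$, with one new carrier of level one. One further round gives the weight

$$a'=a_\Psi-(x'-x)(1+x+x')+O(\varepsilon^\Pi).$$

It satisfies $1+x'+x'^2+a'=1/(1-x_*)+O(\varepsilon^\Pi)$. Hence $h'$ and $a'$ satisfy (3.1) with $\Pi$ in place of $K$.

After the last stage the order is at least $T^\varrho\ge p$. Each stage takes at most $\tau+11$ rounds, so

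$$R\le1+\varrho(\tau+11)\le\log_2p+12\varrho+1.$$

Put $L=\tau\varrho\le\log_2p+\varrho$. Each stage adds at most $2L+T+1$ carriers, so $I=O(TL^2)$ throughout. A stage uses $O(T^4)$ operations from Lemma 4 and hence $O(T^8L^4\Pi)$ evaluations. Summing over the geometrically increasing values of $\Pi$ gives $s=O(T^8L^4T^\varrho)$. The inequalities $T\le2p^{1/\varrho}$ and $T^\varrho\le2^\varrho p$ complete the proof. ∎

## 4 Examples

The orders given by Theorems 1, 3 and 4 are listed in Table 1.

**Table 1.** Maximal orders with a single inverse and constant coefficients.

| Rounds $R$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Scalar equations | 2 | 3 | 5 | 9 | 17 | 33 | 65 |
| Systems, matrix coefficients | 2 | 3 | 5 | 9 | 17 | 33 | 65 |
| Systems, numerical coefficients | 2 | 3 | 4 | 5 | 6 | 7 | 8 |

*Example 1.* Apply (1.3) to the system (2.6), using the componentwise divided difference. Then

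$$A=\begin{pmatrix}1&0\\-v_2&1-u_1\end{pmatrix},\qquad w=\Big(0,\ -\frac{\xi^2(1+\beta\xi)}{1-u_1}\Big),\qquad u_1=(1+\beta)\xi.$$

On the line $x_1=0$, the map $A^{-1}G$ is multiplication by $1/(1-u_1)$. The remaining steps multiply $w$ by $u_1^2/(1-u_1)^2$, so

$$t^+=\Big(0,\ -\frac{(1+\beta)^2(1+\beta\xi)\,\xi^4}{(1-(1+\beta)\xi)^3}\Big).$$

This is not $O(\xi^5)$ when $\beta\ne-1$. With the mean-value operator, the result is $(0,-\xi^4/(1-\xi)^3)$ for every $\beta$.

*Example 2.* Let $N(h)=B(h,h)$ with $B$ symmetric and bilinear, and put $z=B(b,b)$. The terms of degree four in $h^*$ are

$$4B(b,B(b,z))+B(z,z).$$

For one equation, this equals $5B(z,z)$, which is accessible in three rounds. For systems, the first term has three nested occurrences of $B$, which is the obstruction in Theorem 4. Matrix coefficients remove it through the identity

$$B(b,B(b,z))=\sum_{j,l=1}^mB\big(z_le_j,\ B(b,b_je_l)\big),$$

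whose right-hand side has only two levels.

## 5 Conclusions

The maximal order of constant-coefficient schemes with a single inverse has been determined for every number $R$ of parallel rounds. It is $2^{R-1}+1$ for scalar equations and, with matrix coefficients, for arbitrary smooth systems. With numerical coefficients it is $R+1$ on general systems. For scalar equations, the number of rounds and the exponent of the number of evaluations can be made asymptotically optimal at the same time. The optimal worst-case rate under Smale's condition has also been found.

These results assume exact arithmetic. The constructions use finite differences of high order, and no claim is made about their numerical stability or their speed at small orders. It remains open whether $p^{1+o(1)}$ evaluations suffice with exactly the minimal number of rounds, and how the least cost for general systems depends on $m$.
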